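\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\tO}{\tilde O}

\title{Distributed Random Walks for Arbitrary Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Das Sarma, Nanongkai, Pandurangan and Tetali showed that the endpoint of an $\ell$-step simple random walk on an undirected, unweighted network of diameter $D$ can be sampled in $\tO(\sqrt{\ell D})$ rounds of the CONGEST model. They left open the case of directed graphs, and the question whether their bound $\tO(\sqrt{k\ell D}+k)$ for $k$ walks is tight.

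We prove the bound $\tO(\sqrt{\ell D})$ for every time-homogeneous Markov chain whose states are the nodes and whose moves follow the two-way communication links. The chain may be directed, weighted, periodic or reducible, and the bound does not depend on its transition probabilities. More generally, we sample the endpoints of $k$ independent walks in $\tO(\sqrt{\ell D}+\sqrt{k\ell}+k)$ rounds, which improves their $k$-walk bound even for simple random walks. The samples are exact, and the time bounds hold with high probability. Here $\tO$ hides factors polylogarithmic in $\ell$, $k$ and the number of nodes. For the class of all such chains, each of the three terms is necessary up to these factors.
\end{abstract}

\section{Introduction}

A network can sample the endpoint of an $\ell$-step random walk in $\ell$ rounds by passing a token. Das Sarma, Nanongkai, Pandurangan and Tetali~\cite{DNPT} reduced this to $\tO(\sqrt{\ell D})$ rounds by preparing short walks everywhere and stitching them together. Their theorem is about the simple random walk on an undirected, unweighted graph, and both halves of its proof depend on that hypothesis.

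In this paper we remove the hypothesis and keep the bound. We also show that when $\ell\ge D$, as many as $D$ independent walks can be sampled within the same bound.

\subsection{Distributed Computing}

We use the synchronous CONGEST model~\cite{Peleg}. The network is a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes and diameter $D$. Nodes have distinct $O(\log n)$-bit IDs, private randomness and unlimited local computation. In one round, $O(\log n)$ bits can cross each edge in each direction. All nodes start together and know the parameters $n,D,\ell,k$. (A constant-factor estimate of $D$ suffices, and distributing the parameters would cost $\tO(D)$ extra rounds.)

\subsection{Problems}

A \emph{Markov chain on $G$} is a stochastic matrix $P$ indexed by $V$ such that $P(u,v)>0$ only if $u=v$ or $uv\in E$. We assume only that each node $u$ can draw independent samples from its own row $P(u,\cdot)$. This covers walks on weighted directed graphs. As usual for directed problems in CONGEST, messages may travel both ways along an arc, and $D$ is the undirected diameter.

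We keep the problem names of~\cite{DNPT}.
\begin{enumerate}
\item \emph{1-RW-DoS (destination outputs source).} Given a source $s$ and a length $\ell$, one node must output the ID of $s$, and this node must have distribution exactly $P^\ell(s,\cdot)$.
\item \emph{$k$-RW-DoS.} The same must be done for $k$ independent walks with sources $s_1,\dots,s_k$, which may coincide.
\end{enumerate}

\subsection{Motivation}

Many walks used in networks are not simple random walks. PageRank uses a directed graph, and the Metropolis--Hastings rule changes the transition probabilities to reach a chosen target distribution. The published $\Omega(\sqrt{\ell D})$ lower bound~\cite{NDP} also uses non-uniform transitions, which it obtains from parallel edges.

The analysis in~\cite{DNPT} rests on two facts. First, walks launched in proportion to the degrees load all edges equally in expectation. Second, a walk of length $\ell=O(|E|^2)$ visits a node $v$ only $\tO(\deg(v)\sqrt\ell)$ times. Both facts fail for general chains. A chain can funnel all walks through one edge, and it can keep a walk among a few nodes for all $\ell$ steps.

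\medskip\noindent\textbf{Notation.} Let $N=\max\{n,\ell,k\}$. The symbol $\tO$ hides factors polylogarithmic in $N$, so $O(\log N)$ bits cross an edge in $\tO(1)$ rounds. ``With high probability'' (whp) means with probability at least $1-N^{-c'}$, for any constant $c'$ fixed in advance. We write $X_0,X_1,\dots$ for a trajectory of $P$, and $\Pr_x$ for its law when $X_0=x$.

\subsection{Our Results}

\paragraph{One walk of any chain.} For every Markov chain on $G$, we solve 1-RW-DoS in $\tO(\sqrt{\ell D})$ rounds whp (Theorem~\ref{thm:main}). The algorithm always terminates and its output distribution is exact. This contains the main theorem of~\cite{DNPT}: for a simple random walk with $\ell>|E|^2$ one can collect the graph at a node, and otherwise $\log N=O(\log n)$.

The main tool is a system of shortcuts that exists for every chain and can be built quickly. Each node $a$ gets a region $B_a$, and a token at $a$ jumps directly to the place where its walk leaves $B_a$. Every node lies in only $\tO(1)$ regions, yet during a short walk a token jumps from any given node only $\tO(1)$ times.

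\paragraph{Many walks.} For every Markov chain on $G$, we solve $k$-RW-DoS in
\[
\tO\bigl(\min\{\ell,\sqrt{\ell(D+k)}\}+k\bigr)
\]
rounds whp (Theorem~\ref{thm:many}). The bound in~\cite{DNPT}, for simple random walks, is $\tO(\min\{\ell,\sqrt{k\ell D}\}+k)$. For example, at $k=D=\sqrt\ell$ the bound drops from $\tO(\ell)$ to $\tO(\ell^{3/4})$.

\paragraph{Optimality.} For $D\le\ell$ our bound is $\tO(\sqrt{\ell D}+\sqrt{k\ell}+k)$. The first term is necessary by~\cite{NDP}. We show that the other two are necessary up to polylogarithmic factors (Theorem~\ref{thm:lower}). These are worst-case statements over all chains, on networks of size polynomial in $k\ell$. We make no optimality claim for simple random walks on simple graphs.

\paragraph{Applications.} The Metropolis--Hastings bound of~\cite{DNPT} loses its dependence on the target distribution. We also obtain exact personalized PageRank samples on directed graphs (Section~\ref{sec:apps}).

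\subsection{Related Work}

The closest work is~\cite{DNPT} and its precursor~\cite{DNP}. We take from them the plan of stitching short walks, which goes back to a streaming algorithm~\cite{DGP}, and the device of sending counts in place of indistinguishable walks. Counts also give a distributed PageRank algorithm for directed graphs~\cite{DMPU}, whose time is linear in the walk length. We know of no earlier CONGEST bound for arbitrary chains that is polynomially sublinear in $\ell$ and depends only on $\ell$, $D$ and $\log n$.

Directed walks have been studied in the massively parallel model~\cite{LMOS} and in streams~\cite{CKPSSY}, where no network limits the flow of information. Chen et al.~\cite{CKPSSY} count the pairs of nodes for which a short walk from the first is likely to hit the second. Our regions use a similar notion.

Several other ingredients are borrowed. Replacing part of a walk by a sample of its exit point is the walk-on-spheres idea~\cite{Muller}, used for random spanning trees of undirected graphs in~\cite{KM,Schild}. Our levels are a Markov chain analogue of the landmark sets of Thorup and Zwick~\cite{TZ}, which keep both bunches and clusters small. We build them by random selection in phases, in the style of parallel set cover~\cite{BRS}. We compose random maps backwards as in~\cite{PW}, and we schedule tokens by random delays~\cite{LMR}. Our lower bound uses the network and simulation method of~\cite{DHK}.

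\section{Algorithm for 1-RW-DoS}\label{sec:alg}

Fix an integer $\lambda$ with $1\le\lambda\le\ell$, the maximum length of a short walk. For a sufficiently large constant $c$, put
\[
b=\lceil c\log_2N\rceil,\qquad K=32b,\qquad \epsilon=(2bK)^{-2},\qquad \omega=1+2b^3/\epsilon .
\]
Thus $b$, $K$, $1/\epsilon$ and $\omega$ are all $\tO(1)$.

\paragraph{An incomplete algorithm.} Let each node send out $\eta=\lfloor\ell/\lambda\rfloor$ \emph{coupons}, each of which walks for $\lambda$ steps. The long walk is then assembled from $\eta$ coupons, at a cost of $O(D)$ rounds each, and no node can run out of coupons. The difficulty is to move the coupons. Up to $n\eta$ of them may use the same edge, and each may use it up to $\lambda$ times. Levels will remove the factor $n$, and regions will remove the factor $\lambda$.

\paragraph{Levels.} Each node gets a level in $\{0,\dots,b-1\}$. A coupon stops early if it meets a node of higher level than its origin. Since an early stop raises the level, this multiplies the number of stitches by at most $b$.

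The levels come from the following procedure. It keeps a random half of a set $L$ and adds nodes that intercept many walks from $L$. The added nodes need not belong to $L$.

\begin{framed}
\noindent\textbf{Algorithm 1: {\sc Thin}$(L)$}
\begin{enumerate}
\item Form $H$ by including each node of $L$ independently with probability $1/2$.
\item For $i=\lceil\log_2N\rceil$ down to $1$, run \emph{stage $i$}. Set $A=V$, and for $h=\lceil\log_2(2\lambda)\rceil$ down to $0$ do the following.
\begin{enumerate}
\item Each node of $L\setminus H$ launches a \emph{probe} carrying its ID, independently with probability $2^{-i-2}$. The probes walk independently for $2\lambda$ steps and are destroyed on entering $H$. A node $v\notin H$ accepts the first $48b$ distinct probes that appear at it, including its own and including on later visits. It destroys all others. Let $Y(v)$ be the number of distinct probes accepted, with $Y(v)=0$ for $v\in H$.
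\item Every node with $Y(v)<2b$ leaves $A$.
\item Each node still in $A$ joins $H$ independently with probability $2^{-h}$.
\end{enumerate}
\item Return $H$.
\end{enumerate}
\end{framed}

Let $L_0=V$ and $L_{j+1}=\text{\sc Thin}(L_j)$ for $0\le j<b$. Define $\lev(v)=\max\{j\le b-1:v\in L_j\}$. Let $V_j$ be the set of nodes of level $j$, and $V_{>j}$ the set of nodes of higher level.

\paragraph{Regions.} The region $B_a$ of a node $a\in V_j$ should contain every node from which a short walk has a fair chance of hitting $a$ before $V_{>j}$. Each node finds the regions it belongs to by sampling walks from itself. Information flows backwards along these walks, which avoids congestion.

\begin{framed}
\noindent\textbf{Algorithm 2: {\sc Build-Regions}}

\noindent Start with $B_a=\{a\}$ for all $a$. For each level $j$, repeat the following $2b/\epsilon$ times.
\begin{enumerate}
\item Each node $w$ sets $Z_0(w)=\{w\}\cap V_j$.
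\item For $t=1,\dots,2\lambda$, each node $w$ sends $Z_{t-1}(w)$ to its neighbors and draws a fresh sample $f_t(w)$ from $P(w,\cdot)$. If $w\in V_{>j}$, it sets $Z_t(w)=\emptyset$. Otherwise it sets
\[Z_t(w)=(\{w\}\cap V_j)\cup Z_{t-1}(f_t(w)),\]
keeping only the $b$ smallest IDs if there are more than $b$.
\item Each node $w$ joins $B_a$ for every $a\in Z_{2\lambda}(w)$ and informs its neighbors.
\end{enumerate}
\end{framed}

The following two properties hold for all outcomes of the random choices.
\begin{itemize}
\item[(A1)] $a\in B_a$, and every node of $B_a$ has level at most $\lev(a)$.
\item[(A2)] Every node lies in at most $\omega$ regions.
\end{itemize}

\paragraph{Jumps.} A \emph{cap} is a power of two $\theta$ with $1\le\theta\le\lambda$. There are at most $b$ caps. An \emph{$(a,\theta)$-jump} runs the chain from $a$ until the first time $t\ge1$ at which $X_t\notin B_a$ or $t=\theta$. Its \emph{record} is $(X_{t-1},X_t,t)$.

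A \emph{token} has a unique name, a start node, an integer \emph{budget} $r\in[0,\lambda]$ and a \emph{ceiling} $j$. It is to be taken to the position of a walk from its start node at time
\[
\sigma=\min\bigl\{r,\ \inf\{t\ge0:X_t\in V_{>j}\}\bigr\}.
\]
The \emph{load} of a collection of tokens is
\[
\max_{v\in V}\ \sum_{\text{tokens}}\Pr\bigl[v\in\{X_0,\dots,X_{\sigma-1}\}\bigr].
\]
Repeated visits by one token do not add to the load. The next procedure prepares jumps in bulk and then moves the tokens by jumps. Its parameter $M\ge b$ is an integer known to all nodes, intended as an upper bound on the load.

\begin{framed}
\noindent\textbf{Algorithm 3: {\sc Deliver}$(\text{tokens},M)$.} Put $m=6bM$ and $C=\omega bm$.
\begin{enumerate}
\item For every node $a$, build a breadth-first search tree $T_a$ from $a$ in the induced graph $G[B_a]$, to depth $\lambda$.
\item For every node $a$ and cap $\theta$, create a \emph{pool} as follows. Place $m$ particles at $a$. In step $t=1,\dots,\theta$, each node $x$ draws a fresh $y$ from $P(x,\cdot)$ for each particle it holds. If $y\notin B_a$ or $t=\theta$, the particle is replaced by the record $(x,y,t)$, stored at $x$. Otherwise it moves to $y$. For each pool, only the number of moving particles is sent over an edge.
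\item Number the records of each pool $(a,\theta)$ from $1$ to $m$ so that every subtree of $T_a$ holds an interval, and let each node learn the intervals of its children. Node $a$ draws a uniformly random permutation $\psi_{a,\theta}$ of $\{1,\dots,m\}$.
\item Divide time into \emph{slots}, each long enough for $b$ tokens to cross an edge. Each token first waits for an independent, uniformly random number of slots in $\{1,\dots,C\}$. It then repeats the following while its remaining budget is positive and its current node $a$ has level at most its ceiling.
\begin{enumerate}
\item Let $\theta$ be the largest cap not exceeding the remaining budget. The token makes a request to the pool $(a,\theta)$. Say this is the $i$-th request to that pool.
\item If $i\le m$, the token descends $T_a$ to the record $(x,y,t)$ numbered $\psi_{a,\theta}(i)$ and hops from $x$ to $y$. If $i>m$, it performs an $(a,\theta)$-jump step by step with fresh samples. In both cases it subtracts the duration $t$ of the jump from its budget.
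\end{enumerate}
A token makes one hop per slot, and we regard $(x,x)$ as a directed edge. If more than $b$ tokens want the same directed edge, the excess ones wait. All ties are broken by token names.
\end{enumerate}
\end{framed}

A record $(x,y,t)$ comes from a path of $t-1$ steps from $a$ to $x$ inside $B_a$. Hence $x$ lies in $T_a$ at depth at most $t-1$, and a jump of duration $t$ takes at most $t$ hops.

\paragraph{The complete algorithm.} We now combine the pieces.

\begin{framed}
\noindent\textbf{Algorithm 4: {\sc Markov-Walk}$(s,\ell)$.} Put $\eta=\lfloor\ell/\lambda\rfloor$.

\smallskip\noindent\textbf{Phase 0.} Compute the levels and run {\sc Build-Regions}.

\smallskip\noindent\textbf{Phase 1.} Each node $u$ creates coupons named $(u,1),\dots,(u,\eta)$. Each is a token with start $u$, budget $\lambda$ and ceiling $\lev(u)$. Run {\sc Deliver} on all coupons with $M=\eta bK$. In alternate rounds, repeatedly count the stopped coupons over a breadth-first search tree of $G$, until all have stopped.

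\smallskip\noindent\textbf{Phase 2.} Broadcast the ID of $s$. All nodes set $(u,e,r)=(s,1,\ell)$. While $r\ge\lambda$:
\begin{enumerate}
\item The node $y$ holding coupon $(u,e)$ broadcasts its ID and the coupon's duration $\sigma$.
\item All nodes set $u\gets y$ and $r\gets r-\sigma$. If $\sigma=\lambda$, they also set $e\gets e+1$.
\end{enumerate}
Finally, pass a token from $u$ for $r$ fresh steps. The node it reaches outputs the ID of $s$.
\end{framed}

\section{Analysis of {\sc Markov-Walk}}

We state four lemmas, deduce the theorem, and then prove the lemmas. The first says that bad luck can affect only the running time.

\begin{lemma}\label{lem:correct}
Condition on any outcome of Phase~0.
\begin{enumerate}
\item[(a)] {\sc Deliver} terminates. The final positions and total durations of the tokens are distributed as the pairs $(X_\sigma,\sigma)$ of independent trajectories from their start nodes.
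\item[(b)] The loop of Phase~2 runs at most $b\eta$ times, and the output node has distribution $P^\ell(s,\cdot)$.
\end{enumerate}
\end{lemma}

For $H\subseteq V$, define the \emph{trace} of a trajectory and the associated hitting probabilities by
\[
R_H=\{X_t:\ 0\le t\le2\lambda,\ X_0,\dots,X_t\notin H\},\qquad p_H(x,y)=\Pr_x[y\in R_H].
\]
Both can only decrease when $H$ grows. We write $R_j$ and $p_j$ when $H=V_{>j}$.

\begin{definition}
The outcome of Phase~0 is \emph{good} if the following hold for every level $j$.
\begin{itemize}
\item[(G1)] $\sum_{a\in V_j}p_j(v,a)\le K$ for every $v\in V$.
\item[(G2)] $\sum_{a\in V_j}p_j(a,v)\le K$ for every $v\in V$.
\item[(G3)] $p_j(w,a)<\epsilon$ for every $a\in V_j$ and $w\notin B_a$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:phase0}
Phase~0 takes $\tO(\lambda)$ rounds, and its outcome is good whp.
\end{lemma}

\begin{lemma}\label{lem:deliver}
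Suppose that Phase~0 is good, that $M$ and the number of tokens are $N^{O(1)}$, and that the load is at most $M$. Then {\sc Deliver} takes $\tO(M+\lambda)$ rounds whp.
\end{lemma}

Lemma~\ref{lem:deliver} depends on the following fact, which takes the place of the bound on visits in~\cite{DNPT}.

\begin{lemma}[Few Returns Lemma]\label{lem:returns}
Suppose that Phase~0 is good. Let $t_0=0$ and, while $t_i$ is finite, let $t_{i+1}=\inf\{t>t_i:X_t\notin B_{X_{t_i}}\}$. For every node $v$,
\[
\Pr_v\bigl[\,t_h\le\lambda\text{ and }X_{t_h}=v\text{ for some }h\ge1\,\bigr]\le\tfrac12 .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
For every Markov chain on $G$, every source and every $\ell\ge1$, the problem 1-RW-DoS can be solved exactly by an algorithm that always terminates and takes $\tO(\sqrt{\ell D})$ rounds whp.
\end{theorem}

\begin{proof}
If $\ell\le D$, pass a token for $\ell\le\sqrt{\ell D}$ steps. Otherwise run {\sc Markov-Walk} with $\lambda=\lceil\sqrt{\ell D}\rceil\le\ell$. The output is exact by Lemma~\ref{lem:correct}. By Lemma~\ref{lem:phase0}, Phase~0 takes $\tO(\lambda)$ rounds and is good whp. In that case (G2) bounds the load of the coupons by
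\begin{equation}\label{eq:load}
\max_v\ \sum_{j=0}^{b-1}\sum_{u\in V_j}\eta\,p_j(u,v)\le\eta bK=M .
\end{equation}
By Lemma~\ref{lem:deliver}, Phase~1 takes $\tO(\eta+\lambda+D)$ rounds whp. Phase~2 takes $\tO(\eta D+\lambda)$ rounds by Lemma~\ref{lem:correct}(b). Since $1\le\eta\le\ell/\lambda$, the total is $\tO(\lambda+\ell D/\lambda)=\tO(\sqrt{\ell D})$.
\end{proof}

We use two Chernoff bounds~\cite[Theorems 4.4 and 4.5]{MU}. If $Y$ is a sum of independent indicators, then
\begin{equation}\label{eq:chernoff}
\Pr[Y\ge z]\le2^{-z}\quad\text{for }z\ge6\E Y,\qquad\qquad \Pr[Y\le\E Y/2]\le\exp(-\E Y/8).
\end{equation}
Every failure probability below is at most $(bN)^{O(1)}2^{-\Omega(b)}$, with exponents independent of $c$. It is therefore at most $N^{-c'}$ when $c$ is large enough.

\subsection{Correctness (Proof of Lemma~\ref{lem:correct})}

Consider the following \emph{ideal process}. Each token is given its own independent trajectory in advance. Step~4 of {\sc Deliver} is run as before, except that each requested jump is the next piece of the token's trajectory. The token is routed through $T_a$ if its request is among the first $m$ to the pool, and along the trajectory otherwise.

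\begin{claim}\label{cl:ideal}
The jumps and movements of the tokens have the same joint law in {\sc Deliver} as in the ideal process.
\end{claim}

\begin{proof}
Forgetting the identities of the particles does not change their dynamics. So the pool $(a,\theta)$ is distributed as the multiset of records of $m$ independent $(a,\theta)$-jumps. Listing this multiset in the uniformly random order $\psi_{a,\theta}$ gives an i.i.d.\ sequence. The sequences of different pools are independent of each other and of the delays. The trees depend only on Phase~0.

Reveal each jump at the moment it is requested. The route of a pooled jump depends on its record but not on the record's number. Hence the delays and the jumps revealed so far determine which token makes the next request, when, and to which pool.

In {\sc Deliver}, that request receives an unread entry of an i.i.d.\ sequence, or a fresh simulation. In the ideal process, it receives the continuation of a trajectory after a stopping time. In both cases, given everything revealed so far, it receives a fresh $(a,\theta)$-jump. The claim follows by induction on the requests.
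\end{proof}

\paragraph{Part (a).} Consider a token with ceiling $j$ in the ideal process. Each of its jumps starts at a node $a$ of level at most $j$. By (A1), $B_a$ is disjoint from $V_{>j}$, so the jump ends no later than the first visit to $V_{>j}$. Its cap prevents it from exceeding the budget. Every jump has positive duration, and the token continues until its budget is spent or it stands in $V_{>j}$. Thus it stops exactly at time $\sigma$ of its trajectory. The total number of hops is finite, and after the delays some token moves in every slot until all have stopped. Claim~\ref{cl:ideal} now gives (a).

\paragraph{Part (b).} When coupon $(u,e)$ is requested, $e-1$ coupons of duration $\lambda$ have been used and at least $\lambda$ steps remain. So $e\lambda\le\ell$, and the coupon exists. A coupon of duration less than $\lambda$ ends at a level higher than that of its origin. Therefore $\lev(u)$ strictly increases as long as $e$ is unchanged. It follows that no coupon is requested twice, and that there are at most $b$ requests for each of the $\eta$ values of $e$.

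The name of the next coupon is determined by the coupons already used. By (a), given those coupons, its content is a fresh sample of $(X_\sigma,\sigma)$ from $u$. Here $\sigma\le\lambda\le r$ is a stopping time, so the strong Markov property gives
\[
\E_u\bigl[P^{r-\sigma}(X_\sigma,z)\bigr]=P^r(u,z)\qquad\text{for every }z\in V .
\]
Hence $P^r(u,z)$ is a martingale over the boundedly many iterations of the loop. It starts at $P^\ell(s,z)$. Its final value is the conditional probability that the last $r$ steps end at $z$. This proves (b).\qed

\subsection{Analysis of Phase~0 (Proof of Lemma~\ref{lem:phase0})}

In one step of {\sc Thin}, a node forwards at most $48b$ probes. In one step of {\sc Build-Regions}, it sends at most $b$ IDs over each edge. Phase~0 consists of $\tO(1)$ runs of $2\lambda$ such steps. It therefore follows a fixed schedule of $\tO(\lambda)$ rounds and needs no global communication.

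\begin{claim}\label{cl:thin}
Fix $L\subseteq V$ and let $H=\text{\sc Thin}(L)$.
\begin{enumerate}
\item[(i)] $\E|H|\le\frac34|L|$.
\item[(ii)] Whp, $\Pr_v[\,|R_H\cap L|>b\,]\le2^{-b/2}$ for every $v\in V$.
\item[(iii)] Whp, $\sum_{a\in L}p_H(a,v)\le K$ for every $v\in V$.
\end{enumerate}
\end{claim}

\begin{proof}
Think of each probe as having a full trajectory, which it follows until it is destroyed.

(i) Step~1 contributes $|L|/2$ in expectation. Consider iteration $(i,h)$. Let $H'$ and $A'$ be the sets $H$ and $A$ at its start, and let $A''$ be the set $A$ after (b). Every node of $A''\subseteq A'$ accepted at least $2b$ probes, so
\[
2b\,|A''|\le\sum_{\text{probes}}|R_{H'}\cap A'| .
\]
We show that $\E|R_{H'}\cap A'|\le2^{h+1}$ for an independent trajectory from any fixed node. In the first iteration of a stage this holds because $|R_{H'}|\le2\lambda+1\le2^{h+1}$. In a later iteration, each node of $A'$ has just tossed a coin to join $H$ with probability $2^{-h-1}$. Condition on $A'$ and on the trajectory, but not on these coins. The $g$-th distinct node of $A'$ on the trajectory lies in $R_{H'}$ only if the coins of the first $g$ such nodes all failed. So the expectation is at most $\sum_{g\ge1}(1-2^{-h-1})^g\le2^{h+1}$.

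The launch coins are independent of all this, and a trajectory that starts in $H'$ has an empty trace. Hence $\E|A''|\le2^{-i-2}|L|\cdot2^{h+1}/(2b)$. The expected number of nodes joining $H$ in (c) is then at most $2^{-i-2}|L|/b$. Summing over at most $b$ values of $h$ and over $i\ge1$ gives at most $|L|/4$.

(ii) Let $H_0$ be the set formed in Step~1. For a fixed trajectory, $|R_{H_0}\cap L|>b$ requires that its first $b$ distinct nodes of $L$ all miss $H_0$. This has probability at most $2^{-b}$. By Markov's inequality, the probability over $H_0$ that $\Pr_v[\,|R_{H_0}\cap L|>b\,]$ exceeds $2^{-b/2}$ is at most $2^{-b/2}$. Take a union bound over $v$ and use $H\supseteq H_0$.

(iii) Write $\kappa(v)=\sum_{a\in L}p_H(a,v)$ for the current set $H$. This quantity never increases. We show by induction that, whp, $\kappa(v)\le2^iK$ for all $v$ at the start of stage $i$, and $\kappa(v)\le2^{i-1}K$ at its end. The bound holds at the start of the first stage because $\kappa(v)\le n$.

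In an iteration of stage $i$, let $Y^*(v)$ be the number of launched probes whose trace contains $v$. Given the past, $Y^*(v)$ is a sum of independent indicators with mean $2^{-i-2}\kappa(v)\le8b$. By~\eqref{eq:chernoff}, whp $Y^*(v)<48b$ for all $v$. In that case no probe is destroyed outside $H$, and $Y=Y^*$.

If $\kappa(v)>2^{i-1}K$, then the mean of $Y^*(v)$ exceeds $4b$, and $\Pr[Y^*(v)<2b]\le\exp(-b/2)$. So whp every node that leaves $A$ during the stage has $\kappa(v)\le2^{i-1}K$. Every node that never leaves $A$ joins $H$ when $h=0$, and then has $\kappa(v)=0$. This completes the induction. After stage~1 we have $\kappa(v)\le K$ for all $v$.
\end{proof}

By (i), $\E|L_b|\le n(3/4)^b$, so $L_b=\emptyset$ whp. In that case $V_j\subseteq L_j$ and $V_{>j}\supseteq L_{j+1}$ for every $0\le j<b$. By monotonicity, (iii) gives (G2), and (ii) gives
\begin{equation}\label{eq:tail}
\Pr_v[\,|R_j\cap V_j|>b\,]\le2^{-b/2}\qquad\text{for all }v\text{ and }j .
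\end{equation}
Thus $\sum_{a\in V_j}p_j(v,a)=\E_v|R_j\cap V_j|\le b+n2^{-b/2}\le K$, which is (G1).

For (G3), fix levels that satisfy~\eqref{eq:tail}, and fix $a\in V_j$ and $w$ with $p_j(w,a)\ge\epsilon$. In one repetition of {\sc Build-Regions} for level $j$, put $X_0=w$ and $X_{t+1}=f_{2\lambda-t}(X_t)$ for $0\le t<2\lambda$. Each step uses a different independent map, so this is a trajectory of $P$.

Without truncation, the recursion would give $Z_{2\lambda}(w)=R_j\cap V_j$. Every intermediate set on which this value depends is a subset of it. So truncation has no effect on $Z_{2\lambda}(w)$ when $|R_j\cap V_j|\le b$. Hence $w$ joins $B_a$ in this repetition with probability at least $\epsilon-2^{-b/2}\ge\epsilon/2$. All $2b/\epsilon$ repetitions fail with probability at most $\exp(-b)$. A union bound over the pairs $(w,a)$ proves (G3).\qed

\subsection{Analysis of {\sc Deliver} (Proof of Lemma~\ref{lem:deliver})}

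By (A2), an edge serves at most $\omega$ trees and $\omega b$ pools. Building a tree, moving the particles of a pool, and numbering its records each take $O(\lambda)$ steps, with $O(\log N)$ bits per edge per step. For the numbering, subtree counts are passed up the tree and intervals are passed down. So Steps 1--3 follow a fixed schedule of $\tO(\lambda)$ rounds. By Claim~\ref{cl:ideal}, we may analyze Step~4 in the ideal process.

\begin{claim}\label{cl:pools}
Whp, every pool receives at most $m$ requests.
\end{claim}

\begin{proof}
Fix a pool $(v,\theta)$ and a token. Suppose that the token starts a $(v,\theta)$-jump. Its remaining budget is then in $[\theta,2\theta)$. If it starts another $(v,\theta)$-jump later, its remaining budget is still at least $\theta$. So fewer than $\theta\le\lambda$ steps lie between the two starts. All jumps made in that interval have cap $\theta$ and duration less than $\theta$, and therefore end by leaving their regions.

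This is the event of Lemma~\ref{lem:returns} for the trajectory that begins at the first of the two starts. By the strong Markov property, each $(v,\theta)$-jump of the token is followed by another with conditional probability at most $1/2$. The token thus makes more than $b$ of them with probability at most $2^{-b}$.

A token uses the pool only if $v\in\{X_0,\dots,X_{\sigma-1}\}$. The number of such tokens is a sum of independent indicators with mean at most $M$. By~\eqref{eq:chernoff}, it exceeds $6M$ with probability at most $2^{-6M}\le2^{-6b}$. A union bound over tokens and pools shows that whp no pool receives more than $6Mb=m$ requests.
\end{proof}

The event of Claim~\ref{cl:pools} depends only on the trajectories. Fix trajectories for which it holds. Each token then has a fixed route of at most $\lambda$ hops, independent of the delays. A jump from $a$ uses a directed edge $(x,x')$ at most once, and only if $x\in B_a$. So all routes together use this edge at most $\omega bm=C$ times.

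Consider the schedule in which no token waits after its initial delay. Fix a directed edge and a slot. A token whose route uses the edge $g$ times crosses it in that slot with probability at most $g/C$. The number of crossing tokens is thus a sum of independent indicators with mean at most $1$. It exceeds $b$ with probability at most $2^{-b}$.

By a union bound over the edges and the $C+\lambda$ slots, whp this schedule respects all capacities. It is then the actual schedule, and Step~4 ends within $C+\lambda$ slots. This is $\tO(M+\lambda)$ rounds.\qed

\subsection{Proof of the Few Returns Lemma (Lemma~\ref{lem:returns})}

For a node $a\in V_j$, define three stopping times. Let $\tau_1\ge0$ be the first time at $a$. Let $\tau_2$ be the first time after $\tau_1$ outside $B_a$. Let $\tau_3\ge\tau_2$ be the first time from $\tau_2$ onwards at $v$. Let $F_a$ be the event that $\tau_3\le\lambda$ and $X_0,\dots,X_{\tau_3}\notin V_{>j}$.

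We first show that a return forces some $F_a$. Suppose that $X_0=X_{t_h}=v$ with $h\ge1$ and $t_h\le\lambda$. Among $X_{t_0},\dots,X_{t_{h-1}}$, choose a node $a=X_{t_i}$ of maximum level, say $j$. Every $X_t$ with $t<t_h$ lies in the region of one of these $h$ nodes, and $X_{t_h}=X_0$. By (A1), the walk avoids $V_{>j}$ up to time $t_h$. Also $\tau_1\le t_i$, $\tau_2\le t_{i+1}$ and $\tau_3\le t_h$. So $F_a$ occurs.

Next we bound $\Pr_v[F_a]$ for $a\in V_j$ in two ways. Let $q(x,y)$ be the probability that the walk from $x$ reaches $y$ within $\lambda$ steps without visiting $V_{>j}$. Then $q\le p_j$. Since $p_j$ allows $2\lambda$ steps, the strong Markov property also gives
\[
q(w,v)\,q(v,a)\le p_j(w,a)\qquad\text{for all }w .
\]
We may assume $B_a\ne V$, since otherwise $F_a$ is empty. The strong Markov property at $\tau_2$, followed by (G3), gives
\[
\Pr_v[F_a]\le q(v,a)\max_{w\notin B_a}q(w,v)\le\max_{w\notin B_a}p_j(w,a)\le\epsilon .
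\]
The strong Markov property at $\tau_1$ gives
\[
\Pr_v[F_a]\le q(v,a)\,q(a,v)\le p_j(v,a)\,p_j(a,v).
\]
Take the geometric mean of the two bounds. By the Cauchy--Schwarz inequality, (G1) and (G2),
\[
\sum_{a\in V_j}\Pr_v[F_a]\le\sqrt\epsilon\,\Bigl(\sum_{a\in V_j}p_j(v,a)\Bigr)^{1/2}\Bigl(\sum_{a\in V_j}p_j(a,v)\Bigr)^{1/2}\le K\sqrt\epsilon=\frac1{2b}.
\]
Summing over the $b$ levels proves the lemma.\qed

\section{Variations, Extensions, and Generalizations}

\subsection{Computing $k$ Random Walks}

The number of coupons per node enters the cost of Phase~1 additively. We can therefore give every walk its own coupons and stitch all walks at once.

\begin{theorem}\label{thm:many}
For every Markov chain on $G$ and all sources $s_1,\dots,s_k$, the problem $k$-RW-DoS can be solved exactly by an algorithm that always terminates and takes
\[\tO\bigl(\min\{\ell,\sqrt{\ell(D+k)}\}+k\bigr)\]
rounds whp.
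\end{theorem}

\begin{proof}
A token with ceiling $b-1$ always spends its whole budget, and any $k$ tokens have load at most $k$.

Suppose first that $\ell\le D+k$. Put $\lambda=\ell$ and run Phase~0. Create one token for each walk, carrying the ID of its source, with budget $\ell$ and ceiling $b-1$. Run {\sc Deliver} with $M=k+b$. A node outputs as soon as a token stops at it, so no global communication is needed. By Lemmas~\ref{lem:correct}(a), \ref{lem:phase0} and~\ref{lem:deliver}, the output is exact and the time is $\tO(\ell+k)$ whp.

Now suppose that $\ell>D+k$. Put $\lambda=\lceil\sqrt{\ell(D+k)}\rceil\le\ell$ and $\eta=\lfloor\ell/\lambda\rfloor$, so that $\eta(D+k)\le\lambda$. Run Phase~0. In Phase~1, each node $u$ creates a coupon $(u,e,i)$ for every $e\le\eta$ and every walk $i\le k$. As in~\eqref{eq:load}, the load is at most $M=k\eta bK=\tO(\lambda)$ when Phase~0 is good. So Phase~1 takes $\tO(\lambda)$ rounds whp.

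In Phase~2, all nodes keep one triple $(u,e,r)$ for each walk, and walk $i$ uses only coupons with last index $i$. Announcing the sources, and then each of the at most $b\eta$ iterations, needs at most $k$ broadcasts. Pipelined over a breadth-first search tree, $k$ broadcasts take $\tO(D+k)$ rounds~\cite{Peleg}. The total is $\tO(\eta(D+k))=\tO(\lambda)$.

Each walk now has fewer than $\lambda$ steps left. Finish all walks with a second, fresh call of {\sc Deliver}, using these remainders as budgets, ceiling $b-1$ and $M=k+b$. This takes $\tO(k+\lambda)$ rounds whp.

Given Phase~0, different walks use disjoint sets of independent coupons and independent final trajectories. Each endpoint has the right law by the proof of Lemma~\ref{lem:correct}(b). So the joint law is $\prod_iP^\ell(s_i,\cdot)$ for every outcome of Phase~0, and hence also unconditionally.
\end{proof}

If the sources must learn their destinations, $k$ further broadcasts do this in $\tO(D+k)$ rounds.

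\subsection{Lower Bounds}

Nanongkai, Das Sarma and Pandurangan~\cite[Theorem 1.1]{NDP} prove the following. For any $n$, $D$ and $\ell$ with $D\le\ell\le(n/(D^3\log n))^{1/4}$, there is a family of $n$-node multigraph networks of diameter $D$ on which 1-RW-DoS for a walk of length $\Theta(\ell)$ needs $\Omega(\sqrt{\ell D})$ rounds. The random walk on a multigraph is a Markov chain on the underlying simple graph, and an algorithm for that graph also runs on the multigraph. So this lower bound applies to our problem. It remains to account for the terms that involve $k$.

\begin{theorem}\label{thm:lower}
Let $\ell\ge2$. Suppose that an algorithm solves $k$-RW-DoS for all Markov chains on a network, and produces all its outputs within $T$ rounds with probability at least $2/3$.
\begin{enumerate}
\item[(a)] There is a network with $n=k+2$ and diameter $2$ on which $T=\Omega(k/\log n)$.
\item[(b)] If $k\le\ell$, there is a network with $n=O(k\ell)$ and diameter $O(\log\ell)$ on which $T=\Omega(\sqrt{k\ell}/\log^2n)$.
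\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take a star with center $u$ and leaves $s_1,\dots,s_k,z$. Given $x\in\{0,1\}^k$, let $s_i$ move to $u$ if $x_i=1$ and stay in place otherwise. Let $u$ move to $z$, and let $z$ be absorbing. The outputs of $z$ determine $x$. For uniformly random $x$, this requires $z$ to receive $\Omega(k)$ bits over its only edge.

(b) We may assume that $k\ell$ is large. Let $\Lambda$ be the power of two with $\sqrt{k\ell}/4<\Lambda\le\sqrt{k\ell}/2$, and put $g=\lfloor\ell/(2\Lambda)\rfloor$. Since $2\Lambda\le\ell$, we have $g\ge\ell/(4\Lambda)$ and so $kg\ge\sqrt{k\ell}/2$.

We reduce from set disjointness. Alice holds $x$ and Bob holds $y$, both in $\{0,1\}^{k\times g}$. Deciding with error at most $1/3$ whether $x_{ih}=y_{ih}=1$ for some $(i,h)$ needs $\Omega(kg)$ bits of communication, even with public coins~\cite{KS}.

\emph{The network.} For each $(i,h)$, take two paths $Q_{ih}$ and $Q'_{ih}$, each with one node in each of the columns $1,\dots,\Lambda$. Make column $1$ a clique and column $\Lambda$ a clique. Add a complete binary tree with $\Lambda$ leaves, and join its $t$-th leaf from the left to all nodes of column $t$. There are $O(k\ell)$ nodes, and the diameter is $O(\log\Lambda)$.

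\emph{The chain.} The chain is deterministic, and tree nodes are absorbing. Walk $i$ starts at the left end of $Q_{i1}$. To \emph{proceed} from $(i,h)$ means to move to the left end of $Q_{i,h+1}$, or to stay in place if $h=g$.
\begin{itemize}
\item At the left end of $Q_{ih}$, the walk proceeds if $x_{ih}=0$. Otherwise it travels along $Q_{ih}$ to the right end.
\item At the right end of $Q_{ih}$, it stays in place if $y_{ih}=1$. Otherwise it moves to the right end of $Q'_{ih}$, travels along that path to the left end, and proceeds.
\end{itemize}
Each pair $(i,h)$ takes at most $2\Lambda$ steps, and $2\Lambda g\le\ell$. So some walk ends in column $\Lambda$ exactly when $x$ and $y$ intersect. Only the inputs of column $1$ depend on $x$, and only those of column $\Lambda$ depend on $y$.

\emph{The simulation.} If $T\ge\Lambda/2$ we are done, so assume $T\le\Lambda/2-1$. Let $S_t$ consist of columns $1,\dots,\Lambda-1-t$, the corresponding leaves, and all ancestors of those leaves. Define $S'_t$ in the same way from columns $t+2,\dots,\Lambda$. For $t\le T$ we have $S_t\cup S'_t=V$.

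Using public coins for the randomness of the nodes, Alice maintains the states of $S_t$ after round $t$, and Bob maintains those of $S'_t$. They can do so for $t=0$. A node of $S_{t+1}$ has a neighbor outside $S_t$ only if it is a proper ancestor of leaf $\Lambda-1-t$, and that neighbor is then its right child. So Alice needs at most $\log_2\Lambda$ messages in round $t+1$. Bob knows the states of their senders and supplies them. Bob's side is symmetric.

After $T$ rounds they have exchanged $O(T\log^2n)$ bits, and Bob knows whether a node of column $\Lambda$ has produced an output. This decides disjointness with error at most $1/3$. Hence $T\log^2n=\Omega(kg)=\Omega(\sqrt{k\ell})$.
\end{proof}

Both proofs remain valid, with $n$ the new number of nodes, if a path is attached to $u$ or to a node of column $1$. So the bounds also hold at larger diameters.

\section{Applications}\label{sec:apps}

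\subsection{Metropolis--Hastings Sampling}

For a positive target distribution $\pi$ and a laziness parameter $\alpha\in(0,1)$, the Metropolis--Hastings chain moves from $u$ to a neighbor $v$ with probability
\[
\alpha\min\Bigl\{\frac1{\deg(u)},\ \frac{\pi(v)}{\pi(u)\deg(v)}\Bigr\}
\]
and otherwise stays at $u$. Let $\Gamma$ be the ratio of the largest to the smallest value of $\pi(v)/\deg(v)$. The bound for this chain in~\cite{DNPT} is $\tO(\lambda\eta\Gamma+\ell D/\lambda)$, in terms of their parameters $\lambda$ and $\eta\ge1$. At best this is $\tO(\sqrt{\Gamma\ell D})$. Even for uniform $\pi$, the ratio $\Gamma$ can be as large as $n-1$. Theorem~\ref{thm:main} removes it.

\begin{corollary}
Suppose that each node knows $\alpha$ and the values of $\pi$ at itself and its neighbors. Then the endpoint of $\ell$ Metropolis--Hastings steps can be sampled exactly in $\tO(\sqrt{\ell D})$ rounds whp, for every positive target $\pi$.
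\end{corollary}

\subsection{Personalized PageRank on Directed Graphs}

Let $P$ be any Markov chain on $G$, such as the walk on a directed graph with positive out-degrees whose arcs are links of the network. The personalized PageRank distribution of $s$ with reset probability $\alpha$ is $\sum_{t\ge0}\alpha(1-\alpha)^tP^t(s,\cdot)$.

\begin{corollary}
An exact sample from this distribution can be drawn in $(\sqrt{D/\alpha}+D)\operatorname{polylog}(n/\alpha)$ rounds, with probability at least $1-1/n$.
\end{corollary}

\begin{proof}
The source draws $\ell$ with $\Pr[\ell=t]=\alpha(1-\alpha)^t$. If $\ell=0$, it outputs its own ID. Otherwise it broadcasts $\ell$ and we apply Theorem~\ref{thm:main}. With probability at least $1-1/(2n)$ we have $\ell=O(\alpha^{-1}\log n)$, and the time bound of the theorem fails with probability at most $1/(2n)$.
\end{proof}

\section{Concluding Remarks}

The $\tO(\sqrt{\ell D})$ bound for sampling an endpoint needs neither reversibility nor any control of the stationary distribution. For general chains and $D\le\ell$, the cost of $k$ walks is $\tO(\sqrt{\ell D}+\sqrt{k\ell}+k)$, and no term can be dropped.

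Our results concern endpoints. For simple random walks, the algorithm of~\cite{DNPT} can also tell every node its positions in the walk, and its spanning tree application uses this. That feature cannot be extended to all chains in our model. Take two adjacent nodes with all transition probabilities equal to $1/2$. Both nodes would have to learn the same uniformly random $\ell$-bit string. Their private coins remain independent given the messages exchanged, so the messages must determine the string, and $\Omega(\ell)$ bits must cross the edge.

We have not optimized the polylogarithmic factors, which are large, or the number of messages. It would also be interesting to know whether the same bounds hold when the transition matrix changes from step to step. Our pools rely on a jump having the same law whenever it is used.

\begin{thebibliography}{99}
\bibitem{BRS} B. Berger, J. Rompel and P. W. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. \emph{J. Comput. Syst. Sci.} 49(3), 1994.
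\bibitem{CKPSSY} L. Chen, G. Kol, D. Paramonov, R. R. Saxena, Z. Song and H. Yu. Near-optimal two-pass streaming algorithm for sampling random walks over directed graphs. ICALP 2021. arXiv:2102.11251.
\bibitem{DGP} A. Das Sarma, S. Gollapudi and R. Panigrahy. Estimating PageRank on graph streams. \emph{J. ACM} 58(3), 2011.
\bibitem{DHK} A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D. Peleg and R. Wattenhofer. Distributed verification and hardness of distributed approximation. \emph{SIAM J. Comput.} 41(5), 2012.
\bibitem{DMPU} A. Das Sarma, A. R. Molla, G. Pandurangan and E. Upfal. Fast distributed PageRank computation. \emph{Theor. Comput. Sci.} 561, 2015. arXiv:1208.3071.
\bibitem{DNP} A. Das Sarma, D. Nanongkai and G. Pandurangan. Fast distributed random walks. PODC 2009.
\bibitem{DNPT} A. Das Sarma, D. Nanongkai, G. Pandurangan and P. Tetali. Distributed random walks. \emph{J. ACM} 60(1), 2013. arXiv:1302.4544.
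\bibitem{KS} B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.} 5(4), 1992.
\bibitem{KM} J. A. Kelner and A. Madry. Faster generation of random spanning trees. FOCS 2009.
\bibitem{LMOS} J. {\L}acki, S. Mitrovi\'c, K. Onak and P. Sankowski. Walking randomly, massively, and efficiently. STOC 2020. arXiv:1907.05391.
\bibitem{LMR} F. T. Leighton, B. M. Maggs and S. B. Rao. Packet routing and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps. \emph{Combinatorica} 14(2), 1994.
\bibitem{MU} M. Mitzenmacher and E. Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.
\bibitem{Muller} M. E. Muller. Some continuous Monte Carlo methods for the Dirichlet problem. \emph{Ann. Math. Statist.} 27(3), 1956.
\bibitem{NDP} D. Nanongkai, A. Das Sarma and G. Pandurangan. A tight unconditional lower bound on distributed random walk computation. PODC 2011. arXiv:1102.2906.
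\bibitem{Peleg} D. Peleg. \emph{Distributed Computing: A Locality-Sensitive Approach}. SIAM, 2000.
\bibitem{PW} J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Struct. Algorithms} 9, 1996.
\bibitem{Schild} A. Schild. An almost-linear time algorithm for uniform random spanning tree generation. STOC 2018.
\bibitem{TZ} M. Thorup and U. Zwick. Compact routing schemes. SPAA 2001.
\end{thebibliography}

\end{document}
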